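# A Factor-Four Regret Lower Bound for Policy Gradient Algorithms with Averaged Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient algorithms for Bernoulli bandits that are driven by empirical mean rewards. The class contains SAMBA with averaging, due to Denisov and Walton, and lets the learning rate depend on an arm's probability and on the estimated rewards. We show that a Hardy inequality decides which logarithmic regret rates can be achieved on all instances at once. Consequently, every consistent algorithm in the class loses a factor of at least four against the Lai–Robbins bound along a sequence of vanishing gaps. A learning rate built from the Hellinger distance attains this factor and is Pareto optimal. We also find the exact learning rate threshold for SAMBA with averaging, and we show that the factor four disappears when old rewards are discarded.

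## 1. Introduction.

A multi-armed bandit offers a player several arms with unknown mean rewards, and each round reveals a reward only from the arm played. Regret is the expected reward lost by not always playing the best arm. Lai and Robbins [14] showed that an algorithm with sub-polynomial regret on every instance has regret at least $(C_{\rm LR}-o(1))\log T$, for an explicit constant $C_{\rm LR}$. Index policies attain this constant [3]. Much less is known about the constants available to policy gradient algorithms, which keep a distribution over the arms and adjust it in small steps.

Denisov and Walton [6] introduced such an algorithm, called SAMBA, in two versions. One uses importance sampled rewards. The other, SAMBA with averaging, uses the empirical mean of each arm, and it is our subject. Their Theorem 3 bounds its regret by $\frac{3N}{\alpha\Delta}\log T+O(1)$ whenever $\alpha<\Delta^2/72$. Here $N$ is the number of arms, $\alpha$ is the learning rate, and $\Delta$ is the gap between the two best means. They suggest removing the dependence on $\Delta$ either with a state-dependent learning rate or by plugging in an estimate of the gap. In their experiments the averaged algorithm is comparable to Thompson Sampling, so one might hope that a good plug-in rule reaches $C_{\rm LR}$.

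We determine how far these suggestions can go. For learning rates depending on an arm's probability, its estimate and the leading estimate, we compute the growth exponent of the regret on every instance. An algorithm turns out to be consistent precisely when its learning rate satisfies an entropic form of Hardy's inequality. The sharp constant $4$ in that inequality then becomes a regret lower bound. We also construct an algorithm that matches the factor four, needs no tuning, and cannot be improved on one instance without being made worse on another.

Two further results follow from the same analysis. First, the true threshold for a fixed learning rate is $\Delta/(r_2(1-r_2))$, where $r_2$ is the second best mean. This is linear in the gap rather than quadratic. Second, the factor four is caused by the long memory of the empirical mean. With an estimate that discards almost all the data, an update of the same form approaches $C_{\rm LR}$ as the gaps shrink.

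### 1.1 Further Literature.

The closest work is [6], from which we take the algorithm and the idea of following the reciprocal of an arm's probability. Mei et al. [18] compute how quickly importance sampled SAMBA commits to an arm, and Liu, Wang and Fang [17] analyse it under corrupted rewards.

For softmax policy gradient, Baudry et al. [2] find a gap-dependent threshold between logarithmic and polynomial regret with two arms. Lattimore [15, 16] and Jia and Ouyang [13] treat many arms, in continuous and discrete time. The logarithmic bounds on expected regret in these papers need a learning rate tuned to the gap. Riou and Honda [19] find the exact regret constant of Tsallis-INF with two arms. These works analyse particular updates driven by sampled rewards. Our lower bound concerns averaged rewards and optimizes over a whole class of adaptive learning rates. We know of no earlier result of this kind.

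Other restricted classes are known to be inefficient. Explore-then-commit loses a factor of two on two Gaussian arms [11], and Boltzmann exploration with a monotone schedule is suboptimal [4]. The $\epsilon$-Greedy policy of [1] needs a lower bound on the gap. Our lower bound also covers its plug-in versions (Remark 1).

Our change of measure follows [14], and Fan and Glynn [9] similarly study rare underestimation of the best arm. Here the tilt has to vary along the reward sequence, as in sample path large deviations [5]. Hardy's inequality is Theorem 327 of [12]. Proving such an inequality through an exact remainder, and proving optimality with a logarithmic cut-off, are standard ideas in analysis [7, 10]. We adapt them to relative entropy.

### 1.2 Organization.

Section 2 motivates and states the results, and Section 3 gives the formal model. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. Section 7 concludes. Theorem 4 reuses the argument for Theorem 1 and is proved in Appendix A.

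## 2. Preliminaries.

We first explain informally why Hardy's inequality appears. We then define the algorithms and state the results.

The arms have Bernoulli rewards with means $1>r_1>r_2\ge\dots\ge r_N>0$, in an order unknown to the algorithm. Put $\Delta_a=r_1-r_a$ and $\Delta=\Delta_2$. The relative entropy and the squared Hellinger distance are
$$
\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad H^2(x,y)=1-\sqrt{xy}-\sqrt{(1-x)(1-y)}.
$$
The Lai–Robbins constant is $C_{\rm LR}=\sum_{a\ne1}\Delta_a/\mathrm{kl}(r_a,r_1)$.

### 2.1 Heuristic Motivation.

Nothing in this subsection is used in the proofs. Let $\hat r_a$ be the empirical mean of arm $a$, and let $\hat r_\star=\max_a\hat r_a$. SAMBA with averaging updates each non-leading arm by
$$
p_a\leftarrow p_a-\alpha p_a^2(\hat r_\star-\hat r_a).\tag{1}
$$
If $\alpha$ may depend on the estimates, then $1/p_a$ grows at some speed $\varphi(\hat r_a,\hat r_\star)$. A suboptimal arm is therefore played about $\log T/\varphi(r_a,r_1)$ times, and we would like to take $\varphi=\mathrm{kl}$.

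Suppose, however, that the successive averages $m_1,m_2,\dots$ of the optimal arm stay below the mean $y$ of a rival. Between its $k$th and $(k+1)$th plays, $\log(1/p_1)$ grows by about $\varphi(m_k,y)$ times a standard exponential variable. So the expected wait after $n$ plays is about $\prod_{k\le n}(1-\varphi(m_k,y))^{-1}$.

If the rewards near index $sn$ have frequency $f(s)$, then $m_{sn}$ is close to
$$
\bar f(s):=\frac1s\int_0^sf(u)\,du .
$$
Such a reward sequence has probability about $\exp(-n\int_0^1\mathrm{kl}(f,r_1))$. To keep the expected wait finite for every $r_1>y$, we need
$$
\int_0^1-\log\big(1-\varphi(\bar f(s),y)\big)\,ds\le\int_0^1\mathrm{kl}(f(s),y)\,ds.\tag{H}
$$
Near $y$, relative entropy is quadratic. Hardy's inequality says that $\int(\bar f-y)^2\le4\int(f-y)^2$, and the constant $4$ is best possible. So we should expect $\varphi\approx\mathrm{kl}/4$ at best.

### 2.2 Algorithms and Main Results.

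A *rule* updates each non-leading arm by
$$
\frac1{p_a}\leftarrow\frac1{p_a}+g(p_a,\hat r_a,\hat r_\star)\tag{2}
$$
and gives the remaining probability to the leading arm. We require that $g:[0,1]^3\to[0,\infty)$ satisfies:

- **(G1)** $g(p,x,z)$ is bounded, non-decreasing in $z$, and continuous on $\{z<1\}$.
- **(G2)** $g(p,x,z)=0$ if $x\ge z$, and $g(p,x,z)>0$ if $x<z$ and $p>0$.

The *speed* of the rule is $\varphi(x,z)=g(0,x,z)$. The rule is *non-degenerate* if $\varphi(x,z)>0$ whenever $x<z$. It is *consistent* if its regret $\mathcal Rg(T)$ is at most $T^{o(1)}$ on every $N$-armed instance. Here $N\ge2$ is fixed and arbitrary.

For $\alpha\in(0,1)$, the update (1) is the rule
$$
g(p,x,z)=\frac{\alpha(z-x)_+}{1-\alpha p(z-x)_+},\qquad\text{with speed}\quad\varphi(x,z)=\alpha(z-x)_+ .
$$
Letting $\alpha$ depend on $p$ gives cooling schedules. Letting it depend on $(x,z)$ gives plug-in learning rates.

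Let $\mathcal F_y$ be the set of measurable $f:[0,1]\to[0,1]$ with $\bar f\le y$ on $(0,1]$. Put $\psi_\theta(x,y)=-\log(1-\theta\varphi(x,y))$, with the value $+\infty$ if $\theta\varphi(x,y)\ge1$. Define
$$
\kappa=\sup\Big\{\theta\ge0:\int_0^1\psi_\theta(\bar f,r_2)\,ds\le\int_0^1\mathrm{kl}(f,r_1)\,ds\ \text{ for all }f\in\mathcal F_{r_2}\Big\},
\qquad C_\varphi=\sum_{a\ne1}\frac{\Delta_a}{\varphi(r_a,r_1)},
$$
where $1/0=\infty$. These two numbers describe the regret. In Theorems 1–3 the estimates are empirical means.

**Theorem 1.**

a) *Every rule satisfies $\liminf_T\mathcal Rg(T)/\log T\ge C_\varphi$. If $\kappa<1$, it also satisfies $\mathcal Rg(T)\ge T^{1-\kappa-o(1)}$.*

b) *For a non-degenerate rule, $\mathcal Rg(T)\sim C_\varphi\log T$ if $\kappa>1$, and $\mathcal Rg(T)=T^{1-\kappa+o(1)}$ if $\kappa\le1$.*

Our main result describes what one rule can achieve on all instances.

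**Theorem 2.**

a) *A consistent rule satisfies* (H) *for all $y\in(0,1)$ and $f\in\mathcal F_y$. Conversely, a non-degenerate rule with this property has $\mathcal Rg(T)\sim C_\varphi\log T$ on every instance.*

b) *For every consistent rule and every $y\in(0,1)$,*
$$
\limsup_{\epsilon\to0}\frac1{\log(1/\epsilon)}\int_\epsilon^y\frac{\varphi(y-\delta,y)}{\mathrm{kl}(y-\delta,y)}\,\frac{d\delta}\delta\le\frac14.\tag{3}
$$
*In particular, for each $c<4$ there are instances with $r_1=y$ and arbitrarily small gap on which $\liminf_T\mathcal Rg(T)/\log T\ge c\,C_{\rm LR}$.*

c) *The Hellinger rule, $g(p,x,z)=H^2(x,z)\,\mathbb I[x<z]$, has*
$$
\mathcal Rg(T)\sim\sum_{a\ne1}\frac{\Delta_a}{H^2(r_a,r_1)}\log T
$$
*on every instance. It attains equality in* (3)*, since $H^2(x,y)/\mathrm{kl}(x,y)\to1/4$ as $x\to y$.*

d) *Fix $y\in(0,1)$. If a consistent rule has $\varphi(x,y)\ge H^2(x,y)$ for all $x\in(0,y)$, then equality holds for all such $x$. Hence a consistent rule whose value of $\liminf_T\mathcal Rg(T)/\log T$ is below that of the Hellinger rule on one instance is above it on another.*

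For a constant learning rate, $\kappa$ has a closed form.

**Theorem 3.** *Consider SAMBA with averaging* (1) *with $\alpha\in(0,1)$, and let*
$$
\alpha^\star=\frac{\Delta}{r_2(1-r_2)}.
$$
*If $\alpha<\alpha^\star$, then $\mathcal Rg(T)\sim\frac{N-1}\alpha\log T$. If $\alpha\ge\alpha^\star$, then $\mathcal Rg(T)=T^{1-\alpha^\star/\alpha+o(1)}$.*

Finally, we change the estimate. Split the rewards of each arm into consecutive blocks of lengths $1,2,3,\dots$. The *block mean* of an arm is the average over its last completed block. After $n$ plays it uses only about $\sqrt{2n}$ rewards.

**Theorem 4.** *With block means as estimates, the rule $g(p,x,z)=(1-e^{-\mathrm{kl}(x,z)})\,\mathbb I[x<z]$ satisfies, on every instance,*
$$
\lim_{T\to\infty}\frac{\mathcal Rg(T)}{\log T}=\sum_{a\ne1}\frac{\Delta_a}{1-e^{-\mathrm{kl}(r_a,r_1)}}\le C_{\rm LR}+\sum_{a\ne1}\Delta_a.
$$

**Discussion on Conditions.** The bound (3) is an average over scales of the gap. So the factor four is not confined to a sparse set of instances.

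A cooling schedule with $\alpha(p)\to0$ has $\varphi=0$, and its regret is super-logarithmic by Theorem 1a. Plugging in the gap does work, within limits. For example, the rule $g=c(z-x)_+^2$ with $c>0$ is consistent if and only if $c\le1/2$. Necessity is (3) at $y=1/2$. Sufficiency follows from Theorem 2a, c and the standard bound $H^2(x,z)\ge(z-x)^2/2$.

The threshold $\alpha^\star$ is at least $4\Delta$ and does not depend on $N$. For the means $r_1=0.9$ and $r_2=0.8$ used in the experiments of [6], it equals $0.625$, whereas $\Delta^2/72\approx0.00014$.

All our results are asymptotic in $T$. They assume that the learning rate has a limit as $p\to0$, and that the update sees an arm's rewards only through its estimate. They make no claim about updates that also read the number of plays, or about importance sampled SAMBA.

## 3. Model and Notation.

### 3.1 Arms and Rewards.

The $k$th sample of arm $a$ is $R_{a,k}\sim\mathrm{Bernoulli}(r_a)$, and all samples are independent. We write $m_{a,k}$ for the estimate formed from the first $k$ samples. This is the empirical mean unless block means are specified.

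### 3.2 Policies and Regret.

We start with one sample from each arm and a fixed probability vector $\boldsymbol p(0)$ with positive entries. Let $n_a(t)$ be the number of samples of arm $a$ at the start of round $t\ge1$, so that $n_a(1)=1$. Let $\hat r_a(t)=m_{a,n_a(t)}$. The leading arm $a_\star(t)$ has the largest estimate, $\hat r_\star(t)$, with ties broken in any fixed way.

In round $t$, the rule computes $\boldsymbol p(t)$ from $\boldsymbol p(t-1)$ and these estimates by (2). It then plays an arm drawn from $\boldsymbol p(t)$. The regret is
$$
\mathcal Rg(T)=\sum_{a\ne1}\Delta_a\,\mathbb E\sum_{t=1}^Tp_a(t).
$$

Put $X_a(t)=1/p_a(t)$. The leading arm never loses probability, so
$$
X_a(t)\le X_a(t-1)+g\big(p_a(t-1),\hat r_a(t),\hat r_\star(t)\big)\tag{4}
$$
for every arm, with equality for non-leading arms. With $G=\sup g$ and $K=G+\max_aX_a(0)$, this gives
$$
X_a(t)\le Kt,\qquad t\ge1.\tag{5}
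$$

### 3.3 Additional Notation.

Let $\mathcal G_t$ be generated by *all* the variables $R_{a,k}$ and by the arms played in rounds $1,\dots,t$. Then $\boldsymbol p(t)$ and the $\hat r_a(t)$ are $\mathcal G_{t-1}$-measurable. Given $\mathcal G_{t-1}$, arm $a$ is played in round $t$ with probability $p_a(t)$.

For $\epsilon>0$, let $\nu$ be the least $k\ge1$ such that $|m_{a,j}-r_a|\le\epsilon$ for all $a$ and all $j\ge k$. This variable is $\mathcal G_0$-measurable. By Hoeffding's inequality, all its moments are finite, both for empirical means and for block means. Let $\sigma$ be the first round with $\min_an_a(t)\ge\nu$. From round $\sigma$ onwards, every estimate is within $\epsilon$ of its mean.

## 4. Proof of Theorem 1.

The proof has four parts. Section 4.1 gives the logarithmic lower bound, and Section 4.2 gives the polynomial lower bound. Section 4.3 bounds the time for which the optimal arm is underestimated. Section 4.4 turns this into a regret bound.

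Throughout, we write $r=r_1$, $y=r_2$, $m_k=m_{1,k}$ and $I(f)=\int_0^1\mathrm{kl}(f,r)\,ds$. Lemmas 1–3 and Propositions 2 and 3 use the estimates only through the moments of $\nu$, so they also hold for block means.

### 4.1 Exploration.

**Lemma 1.** *For each $\epsilon>0$, all moments of $\log\sigma$ are finite.*

*Proof.* By (5) and the inequality $1-e^{-1}\ge1/2$,
$$
\mathbb E[e^{-n_a(t)}\mid\mathcal G_0]\le\prod_{s=1}^{t-1}\Big(1-\frac1{2Ks}\Big)\le t^{-1/(2K)}.
$$
So $\mathbb P(\sigma>t\mid\mathcal G_0)\le Ne^\nu t^{-1/(2K)}$. Thus $\log\sigma-2K\nu$ has an exponential upper tail. The claim follows because $\nu$ has all moments. ∎

**Lemma 2.** *Every rule satisfies $\liminf_T\mathcal Rg(T)/\log T\ge C_\varphi$.*

*Proof.* By Lemma 1, all estimates converge almost surely to their means. Fix $a\ne1$. Eventually (4) holds with equality, so $p_a(t)$ has a limit. The limit is zero, since otherwise the increments of $X_a$ would converge to a positive number by (G1) and (G2). Hence the increments converge to $\varphi(r_a,r)$, and so does $X_a(t)/t$. Therefore $\sum_{t\le T}p_a(t)/\log T\to1/\varphi(r_a,r)$ almost surely. Now apply Fatou's lemma. ∎

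### 4.2 Starving the Optimal Arm.

We change the law of the rewards of arm 1 and of the waiting times between its plays.

**Proposition 1.** *For every rule and every $\theta>\kappa$, we have $\mathcal Rg(T)\ge T^{1-\theta}$ for all large $T$.*

*Proof.* **Choice of a path.** There is $f\in\mathcal F_y$ with $I(f)<\int_0^1\psi_\theta(\bar f,y)$. Let $J(w)=w-1-\log w$. For $v\ge0$, as $M\to\infty$,
$$
\max_{1\le w\le M}\{vw-J(w)\}\ \uparrow\ -\log(1-v),
$$
where the limit is infinite if $v\ge1$. The maximizer is $\min\{M,1/(1-v)_+\}$. By monotone convergence, there is a bounded measurable function $w\ge1$ with
$$
D:=I(f)+\int_0^1J(w)\,ds<\theta\int_0^1\varphi(\bar f,y)\,w\,ds.
$$

Replace $f$ by $(1-\eta)f\,\mathbb I[s>\eta]$, and redefine $D$ accordingly. For small $\eta>0$ the strict inequality persists, by dominated convergence. Now $\bar f\le(1-\eta)y$. So for small $\epsilon>0$ we have $\bar f\le y-3\epsilon$, and we can choose $\Gamma$ with
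$$
\frac D\theta<\Gamma<\int_0^1h(\bar f)\,w\,ds,\qquad\text{where }h(x):=\big(\varphi(x,y-\epsilon)-\epsilon\big)_+.\tag{6}
$$

By (G1), $\log(1+pg(p,x,y-\epsilon))/(-\log(1-p))$ converges to $\varphi(x,y-\epsilon)$ uniformly in $x$ as $p\to0$. Hence there is $p_0>0$ such that
$$
\log\big(1+pg(p,x,y-\epsilon)\big)\ge-h(x)\log(1-p)\qquad\text{for all }p\le p_0,\ x\in[0,1].\tag{7}
$$
Let $c_0>0$ be the minimum of $g(p,x,y-\epsilon)$ over $p\ge p_0$ and $x\le y-2\epsilon$. Put $k_0=\lceil1/(c_0p_0)\rceil$.

**A bad event.** Take independent standard exponential variables $\xi_1,\xi_2,\dots$, independent of the rewards. While arm 1 has $k$ samples, accumulate the quantities $-\log(1-p_1(t))$, and play arm 1 in the first round in which their sum exceeds $\xi_k$. In the other rounds, use independent randomness to choose $a\ne1$ with probability proportional to $p_a(t)$. By the memoryless property, this construction has the correct law.

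Let $\mathcal B$ be the event that $m_{2,k}\ge y-\epsilon$ for all $k$. A random walk with positive drift stays non-negative with positive probability, so $\mathbb P(\mathcal B)>0$. Let
$$
\mathcal E_n=\Big\{m_k\le y-2\epsilon\text{ for all }k\le n,\quad\sum_{k_0<k\le n}h(m_k)\xi_k\ge n\Gamma\Big\}.
$$
This event is independent of $\mathcal B$.

Let $\tau$ be the round in which arm 1 receives its $(n+1)$th sample. On $\mathcal B\cap\mathcal E_n$, every round $t\le\tau$ has $\hat r_1(t)\le y-2\epsilon$ and $\hat r_\star(t)\ge y-\epsilon$. So arm 1 does not lead, and $X_1$ gains at least $c_0$ per round while $p_1\ge p_0$. Hence $p_1(t-1)\le p_0$ for $k_0<t\le\tau$. For these rounds, (7), monotonicity of $g$ and $p_1(t)\le p_1(t-1)$ give
$$
\log X_1(t)-\log X_1(t-1)\ge-h(\hat r_1(t))\log(1-p_1(t)).\tag{8}
$$
Summed over the rounds with $n_1(t)=k$, the right side is at least $h(m_k)\xi_k$. All such rounds have $t\ge k$. Summing over $k_0<k\le n$ and using (5) gives $\log(K\tau)\ge n\Gamma$.

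Take $n=\lceil\log(KT)/\Gamma\rceil$. Then $\tau\ge T$, so arm 1 is played at most $n$ times in the first $T$ rounds. Therefore
$$
\mathcal Rg(T)\ge\Delta\,(T-n)\,\mathbb P(\mathcal B)\,\mathbb P(\mathcal E_n).\tag{9}
$$

**Its probability.** Let $f_k$ and $w_k$ be the averages of $f$ and $w$ over $[(k-1)/n,k/n]$. Under $\mathbb Q_n$, let the variables $R_{1,k}$ and $\xi_k$, $k\le n$, be independent, with $R_{1,k}\sim\mathrm{Bernoulli}(f_k)$ and $\xi_k$ exponential with mean $w_k$. By Jensen's inequality, the relative entropy of $\mathbb Q_n$ with respect to their original law is
$$
\sum_{k\le n}\big(\mathrm{kl}(f_k,r)+J(w_k)\big)\le nD.
$$

Under $\mathbb Q_n$, the estimate $m_k$ has mean $\bar f(k/n)$, and it vanishes for $k\le\eta n$. Hoeffding's inequality and a union bound show that $\max_{k\le n}|m_k-\bar f(k/n)|\to0$ in probability. The functions $h$ and $h(\bar f)$ are uniformly continuous, and the $w_k$ are bounded. So Chebyshev's inequality gives
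$$
\frac1n\sum_{k_0<k\le n}h(m_k)\xi_k\to\int_0^1h(\bar f)\,w\,ds
$$
in probability. By (6), $\mathbb Q_n(\mathcal E_n)\to1$.

The data processing inequality gives $\mathbb Q_n(\mathcal E_n)\log(1/\mathbb P(\mathcal E_n))\le nD+\log2$. Thus $\mathbb P(\mathcal E_n)\ge T^{-D/\Gamma-o(1)}$. Since $D/\Gamma<\theta$, the result follows from (9). ∎

**Remark 1.** Given the speed $\varphi$ of a rule, consider the plug-in $\epsilon$-Greedy policy that plays each non-leading arm with probability $\min\{1/N,\,1/(t\varphi(\hat r_a,\hat r_\star))\}$. It satisfies (5) for some $K$, and $tp_a(t)\to1/\varphi(r_a,r)$. For $t>1/\epsilon$ it also satisfies (8), with $\log t-\log(t-1)$ on the left. So Theorem 1a holds for this policy. The necessity of (H) and parts b) and d) of Theorem 2 use only Theorem 1a, so they hold too.

### 4.3 Recovery Times.

For the rest of Section 4 the rule is non-degenerate. Take $\epsilon>0$ with $3\epsilon<\Delta$ and $r+\epsilon<1$, and put $y'=y+2\epsilon$. If $z\ge x+\epsilon$, then $g(p,x,z)\ge g(p,x,x+\epsilon/2)$. So by compactness there is $c>0$ with
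$$
g(p,x,z)\ge c\qquad\text{whenever }z\ge x+\epsilon.\tag{10}
$$

We first control the rounds in which arm 1 loses probability to an overestimated rival. Call round $t$ *misled* if $p_1(t-1)\le1/2$, $a_\star(t)\ne1$ and $\hat r_\star(t)>y'$. Let $Z_t$ count the misled rounds up to round $t$, and let $Z=Z_\infty$. Note that $Z_t$ is $\mathcal G_{t-1}$-measurable.

**Lemma 3.** *All moments of $Z$ are finite.*

*Proof.* Let $V_t$ count the plays, up to round $t$, of suboptimal arms whose current estimate exceeds $y+\epsilon$. Such an arm has fewer than $\nu$ samples, so $V_t\le N\nu$.

In a misled round, some arm $b\ne1$ has $p_b(t-1)\ge1/(2N)$. If $\hat r_b(t)>y+\epsilon$, then playing $b$ increases $V$, and $p_b(t)\ge1/(2N+G)$. Otherwise, by (10), arm $b$ passes probability at least $c/(2N(2N+c))$ to the leading arm, and playing the leading arm increases $V$.

So in each misled round, $V$ increases with conditional probability at least some constant $c'>0$. Hence $\exp(c'Z_t/2-V_t)$ is a supermartingale, and $\mathbb E[e^{c'Z/2}\mid\mathcal G_0]\le e^{N\nu}$. Thus $c'Z/2-N\nu$ has an exponential upper tail, which proves the claim. ∎

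Let $W$ be the total number of rounds with $\hat r_1(t)\le y'$. For $\theta>0$, define
$$
\varphi_\epsilon(x)=(\varphi(x,y')+\epsilon)\,\mathbb I[x\le y'],\qquad\Pi=\prod_{k\ge1}\big(1-\theta\varphi_\epsilon(m_k)\big)^{-1}.
$$
We will bound $W$ under the following condition, which involves only the rewards of arm 1:
$$
\theta\sup_x\varphi_\epsilon(x)<1\qquad\text{and}\qquad\mathbb E\,\Pi<\infty.\tag{11}
$$

**Proposition 2.** *If* (11) *holds, then $\mathbb P(W>t)\le t^{-\theta+o(1)}$.*

*Proof.* Choose $p_0\in(0,1/2]$ such that $g(p,x,y')\le\varphi(x,y')+\epsilon$ for all $p\le p_0$ and all $x$. Let $Y_t=\sum_{s=1}^t\varphi_\epsilon(\hat r_1(s))$ and $K_1=\max\{X_1(0),\,1/p_0+G\}$. We claim that
$$
X_1(t)\le K_1+GZ_t+Y_t.\tag{12}
$$
This follows by induction from (4). If $p_1(t-1)>p_0$, then $X_1(t)\le K_1$. If the round is misled, then $X_1$ grows by at most $G$. In the remaining case, either arm 1 leads or $\hat r_1(t)\le\hat r_\star(t)\le y'$. Then $X_1$ grows by at most $\varphi_\epsilon(\hat r_1(t))$.

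Fix $j\ge0$ and let $u=K_1+G(j+1)+\epsilon$. Since $Y_t\le Y_{t-1}+G+\epsilon$, (12) gives $p_1(t)\ge1/(u+Y_{t-1})$ on $\{Z_t\le j\}$. Define
$$
M_t=\mathbb I[Z_t\le j]\,(u+Y_t)^\theta\prod_{k<n_1(t+1)}\big(1-\theta\varphi_\epsilon(m_k)\big),\qquad\text{so that }M_0=u^\theta.
$$
In round $t$, the product gains the factor $1-\theta\varphi_\epsilon(\hat r_1(t))$ exactly when arm 1 is played. With $v=\varphi_\epsilon(\hat r_1(t))/(u+Y_{t-1})$, we obtain
$$
\mathbb E[M_t\mid\mathcal G_{t-1}]\le M_{t-1}(1+v)^\theta(1-\theta v)\le M_{t-1}.
$$

Now $\Pi$ is $\mathcal G_0$-measurable, $\Pi M_t\ge Y_t^\theta\,\mathbb I[Z\le j]$, and $Y_\infty\ge\epsilon W$. By monotone convergence,
$$
\mathbb E\big[(\epsilon W)^\theta\,\mathbb I[Z\le j]\big]\le u^\theta\,\mathbb E\,\Pi .
$$
Take $j=t^\delta$ with $\delta>0$. Markov's inequality gives $\mathbb P(W>t)\le\mathbb P(Z>t^\delta)+O(t^{\theta\delta-\theta})$. By Lemma 3, the first term decays faster than any power of $t$. Since $\delta$ is arbitrary, the result follows. ∎

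### 4.4 Regret Bound.

**Proposition 3.** *Fix $\theta>0$ and suppose that* (11) *holds for all small $\epsilon$. If $\theta>1$, then $\mathcal Rg(T)\sim C_\varphi\log T$. If $\theta\le1$, then $\mathcal Rg(T)\le T^{1-\theta+o(1)}$.*

*Proof.* The rounds with $\hat r_1(t)\le y'$ contribute at most $\mathbb E\min\{W,T\}$ to the regret. Fix $a\ne1$. We split the other rounds into three groups and bound $\mathbb E\sum_t p_a(t)$ over each.

First take the rounds with $\hat r_a(t)>y+\epsilon$. Arm $a$ is played in at most $\nu$ of them, so they contribute at most $\mathbb E\nu$.

Next take the rounds before $\sigma$ with $\hat r_a(t)\le y+\epsilon$ and $\hat r_1(t)>y'$. These two conditions can change only when arm $1$ or arm $a$ receives one of its first $\nu$ samples. So the rounds form at most $2\nu$ intervals. In the $i$th round of an interval, $p_a\le1/(ci)$ by (10). The contribution is at most $\mathbb E[2\nu(1+\log\sigma)]/c$, which is finite by Lemma 1 and the Cauchy–Schwarz inequality.

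Finally take the rounds $t\ge\sigma$. By (10), $p_a\le\epsilon$ after $\lceil1/(c\epsilon)\rceil$ of them. From then on, $X_a$ grows in every round by at least
$$
s_{a,\epsilon}=\min\{g(p,x,z):p\le\epsilon,\ |x-r_a|\le\epsilon,\ |z-r|\le\epsilon\}.
$$
So these rounds contribute at most $(\log T)/s_{a,\epsilon}+O(1)$.

Altogether,
$$
\mathcal Rg(T)\le\mathbb E\min\{W,T\}+\sum_{a\ne1}\frac{\Delta_a}{s_{a,\epsilon}}\log T+O(1).
$$
By Proposition 2, the first term is bounded if $\theta>1$, and is at most $T^{1-\theta+o(1)}$ otherwise. Also $s_{a,\epsilon}\to\varphi(r_a,r)$ as $\epsilon\to0$. Lemma 2 supplies the matching lower bound when $\theta>1$. ∎

It remains to connect (11) with $\kappa$.

**Lemma 4.** *For empirical means and $0<\theta<\kappa$, condition* (11) *holds for all small $\epsilon$.*

*Proof.* Take $\theta_1\in(\theta,\kappa)$. Constant paths show that $\theta_1\varphi(x,y)<1$ for all $x$. So for small $\epsilon$ the function
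$$
b(x)=-\log\big(1-\theta(\varphi(x,y')+\epsilon)\big)
$$
is finite and continuous on $[0,1]$, and it converges uniformly to $\psi_\theta(\cdot,y)$ as $\epsilon\to0$. This gives the first half of (11).

By convexity, $\psi_\theta\le(\theta/\theta_1)\psi_{\theta_1}$. By Jensen's inequality, $I(f)\ge\mathrm{kl}(y,r)$ on $\mathcal F_y$. Hence, for $f\in\mathcal F_y$,
$$
\int_0^1\psi_\theta(\bar f,y)\,ds-I(f)\le-\Big(1-\frac\theta{\theta_1}\Big)\mathrm{kl}(y,r)=:-2d.\tag{13}
$$

The bound (13) extends to every $f$ with $\bar f(1)\le y$. Indeed, $f$ has average $y$ on each component of the open set $\{\bar f>y\}$. Replace $f$ by the constant $y$ on that set. This changes $\bar f$ to $\min\{\bar f,y\}$, so the first term is unchanged. By Jensen's inequality, $I(f)$ does not increase.

If only $\bar f(1)\le y'$, we apply (13) to $(y/y')f$ and use uniform continuity. For small $\epsilon$ this gives
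$$
\int_0^1b(\bar f)\,ds-I(f)\le-d\qquad\text{whenever }\bar f(1)\le y'.\tag{14}
$$

Almost surely, only finitely many $n$ have $m_n\le y'$. Considering the last of them shows that
$$
\Pi\le1+\sum_{n\ge1}\mathbb I[m_n\le y']\exp\Big(\sum_{k\le n}b(m_k)\Big).\tag{15}
$$

Fix $n$. Split the first $n$ rewards into consecutive groups of length $\ell=\lceil\sqrt n\rceil$, the last possibly shorter. Let $f$ be the step function that equals, on $((k-1)/n,k/n]$, the mean of the group containing $k$. There are at most $(\ell+1)^\ell=e^{o(n)}$ possible functions $f$. By the Chernoff bound, each occurs with probability at most $e^{-nI(f)}$.

Moreover $\bar f(1)=m_n$, and $|m_k-\bar f(s)|\le(\ell+1)/k$ for $s\in((k-1)/n,k/n]$. Since $b$ is uniformly continuous, $\sum_{k\le n}b(m_k)=n\int_0^1b(\bar f)+o(n)$ uniformly over reward sequences. By (14), the $n$th term of (15) has expectation at most $e^{-dn+o(n)}$. So $\mathbb E\,\Pi<\infty$. ∎

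*Proof of Theorem 1.* Part a) follows from Lemma 2 and Proposition 1. For part b), note that $\kappa>0$, because $\varphi$ is bounded and $I\ge\mathrm{kl}(y,r)$ on $\mathcal F_y$. If $\kappa>1$, apply Lemma 4 and Proposition 3 with $\theta\in(1,\kappa)$. If $\kappa\le1$, apply them with $\theta\uparrow\kappa$ and combine the result with part a). ∎

## 5. Proof of Theorem 2.

The rest of the argument is deterministic. We first prove an identity that gives Hardy-type inequalities with an exact remainder. We then test (H) on suitable paths. Rescaling time shows that (H) on $[0,1]$ is equivalent to the same inequality on any interval $[0,S]$.

**Lemma 5.** *Let $y,r\in(0,1)$ and $\lambda>0$. Define*
$$
\rho(x)=r\Big(\frac xy\Big)^\lambda+(1-r)\Big(\frac{1-x}{1-y}\Big)^\lambda,\qquad\mu(x)=\frac{r(x/y)^\lambda}{\rho(x)}.
$$
*Then every measurable $f:[0,S]\to[0,1]$ satisfies*
$$
\int_0^S\big(\mathrm{kl}(f,r)+\log\rho(\bar f)\big)\,ds=\lambda S\,\mathrm{kl}(\bar f(S),y)+\int_0^S\mathrm{kl}\big(f,\mu(\bar f)\big)\,ds.\tag{16}
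$$

*Proof.* We use the convention $0\log0=0$. Note that $f=\bar f$ almost everywhere on the set where $\bar f\in\{0,1\}$. By the definition of $\mu$, almost everywhere,
$$
\mathrm{kl}(f,r)-\mathrm{kl}(f,\mu(\bar f))+\log\rho(\bar f)=\lambda\Big[f\log\frac{\bar f}y+(1-f)\log\frac{1-\bar f}{1-y}\Big].
$$
Let $F_1(s)=\int_0^sf$ and $F_0(s)=s-F_1(s)$. The bracket is the derivative of
$$
s\,\mathrm{kl}(\bar f(s),y)=F_1\log\frac{F_1}y+F_0\log\frac{F_0}{1-y}-s\log s.
$$
This function vanishes at $0$. It is absolutely continuous, because $u\log u$ is absolutely continuous and $F_0,F_1$ are monotone and Lipschitz. Integrating gives (16). ∎

*Proof of Theorem 2.* **a)** Suppose that (H) fails for some $y$ and $f\in\mathcal F_y$. By monotone convergence in $\theta$ and continuity in $r$, there are $\theta<1$ and $r\in(y,1)$ with $\int\psi_\theta(\bar f,y)>\int\mathrm{kl}(f,r)$. The instance $(r,y,\dots,y)$ then has $\kappa<1$. By Theorem 1a, the rule is not consistent.

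Conversely, suppose that (H) always holds. Fix an instance and write $r=r_1$ and $y=r_2$. The function $x\mapsto\mathrm{kl}(x,r)-\mathrm{kl}(x,y)$ is affine and decreasing, so
$$
\mathrm{kl}(x,r)-\mathrm{kl}(x,y)\ge\mathrm{kl}(y,r)\qquad\text{for }x\le y.\tag{17}
$$
Since the function is affine, its integral along $f$ is its value at $\bar f(1)$. So (H) and (17) give
$$
\int_0^1\psi_1(\bar f,y)\,ds\le\int_0^1\mathrm{kl}(f,r)\,ds-\mathrm{kl}(y,r)\qquad\text{for all }f\in\mathcal F_y .
$$
Constant paths in (H) show that $\max_x\varphi(x,y)<1$. Hence $\psi_\theta(\cdot,y)\to\psi_1(\cdot,y)$ uniformly as $\theta\to1$. It follows that $\kappa>1$, and Theorem 1b applies.

**b)** Take $f=0$ on $[0,1]$ and $f(s)=y(1-\tfrac12s^{-1/2})$ for $s>1$. Then $\bar f(s)=y(1-s^{-1/2})$ for $s\ge1$. Apply (H) on $[0,y^2/\epsilon^2]$, use $\varphi\le\psi_1$, and substitute $\delta=ys^{-1/2}$. This gives
$$
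\int_\epsilon^y\varphi(y-\delta,y)\,\frac{d\delta}{\delta^3}\le\frac{\mathrm{kl}(0,y)}{2y^2}+\int_\epsilon^y\mathrm{kl}\Big(y-\frac\delta2,y\Big)\frac{d\delta}{\delta^3}.
$$
With $v=2y(1-y)$, we have $\mathrm{kl}(y-\delta,y)=\delta^2/v+O(\delta^3)$. So the right side is $\frac1{4v}\log(1/\epsilon)+O(1)$. The same expansion shows that, for each $\eta>0$, the integral in (3) is at most $(1+\eta)v$ times the left side plus a constant. This proves (3).

In particular, $\liminf_{\delta\to0}\varphi(y-\delta,y)/\mathrm{kl}(y-\delta,y)\le1/4$. The last claim follows from Theorem 1a on the instances $(y,y-\delta,\dots,y-\delta)$.

**c)** The Hellinger rule satisfies (G1) and (G2) and is non-degenerate. Apply Lemma 5 with $r=y$ and $\lambda=1/2$. Then $\rho(x)=1-H^2(x,y)$. The right side of (16) is non-negative, so (H) holds and part a) applies. Finally, $H^2(y-\delta,y)\sim\delta^2/(4v)$ as $\delta\to0$.

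**d)** Keep $r=y$ and $\lambda=1/2$. We build paths for which the right side of (16) is arbitrarily small.

Let $f=0$ on $[0,1]$. For $s\ge1$, define $F_1=\int_0^sf$ and $F_0=s-F_1$ parametrically by
$$
F_1=yu^2,\qquad F_0=(1-y)(u+u_0)^2,\qquad u\ge0,
$$
where $u_0=(1-y)^{-1/2}$ and $s=F_1+F_0$. Write $m=\bar f$. Direct calculation gives
$$
f=\frac{yu}{yu+(1-y)(u+u_0)}=\mu(m),\qquad y-m=\frac{y(1-y)(2uu_0+u_0^2)}s.
$$
So $0<y-m=O(s^{-1/2})$, and $m$ takes every value in $[0,y)$.

For large $L$, put $S=Le^L$. Let $\chi=1$ on $[0,L]$ and $\chi(s)=1-\log(s/L)/L$ on $[L,S]$. Define
$$
m_L=y-\chi\cdot(y-m),\qquad f_L=(s\,m_L)'.
$$
Then $\bar f_L=m_L\le y$ and $m_L(S)=y$. On $[0,L]$ we have $f_L=\mu(m_L)$. On $(L,S)$,
$$
f_L=y-\chi\cdot(y-f)+\frac{y-m}L,
$$
which is uniformly close to $y$. So $f_L$ takes values in $[0,1]$.

Since $\mu(x)=y-\frac12(y-x)+O((y-x)^2)$, on $(L,S)$ we have
$$
f_L-\mu(m_L)=\frac{y-m}L+O\big((y-m)^2\big),\qquad\text{so}\qquad\mathrm{kl}(f_L,\mu(m_L))=O\Big(\frac1{L^2s}+\frac1{s^2}\Big).
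$$
The implied constants depend only on $y$. Therefore the right side of (16) for $f_L$ is $O(1/L)$.

By hypothesis and continuity, $\psi_1(x,y)+\log\rho(x)\ge0$ on $[0,y]$. By part a), (H) holds for $f_L$. Hence
$$
0\le\int_0^L\big(\psi_1(m,y)+\log\rho(m)\big)\,ds\le\int_0^S\big(\mathrm{kl}(f_L,y)+\log\rho(m_L)\big)\,ds=O(1/L).
$$
Letting $L\to\infty$ shows that $\varphi(m(s),y)=H^2(m(s),y)$ for almost every $s$. By continuity, $\varphi(\cdot,y)=H^2(\cdot,y)$ on $[0,y)$.

Finally, suppose that a consistent rule beats the Hellinger rule on some instance. By Theorem 1a, $\varphi(r_a,r_1)>H^2(r_a,r_1)$ for some $a\ne1$. By what we have just shown, $\varphi(x,r_1)<H^2(x,r_1)$ for some $x\in(0,r_1)$. By Theorem 1a again, the rule is strictly worse on the instance $(r_1,x,\dots,x)$. ∎

## 6. Proof of Theorem 3.

By Theorem 1, it suffices to show that $\kappa=\alpha^\star/\alpha$, since $C_\varphi=(N-1)/\alpha$.

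Apply Lemma 5 with $r=r_1$, $y=r_2$, $\lambda=1$ and $S=1$. Put $\beta_1=r/y$ and $\beta_0=(1-r)/(1-y)$. Then $\beta_1-\beta_0=\alpha^\star$, and
$$
\rho(x)=\beta_1x+\beta_0(1-x)=1-\alpha^\star(y-x).
$$
For $\theta=\alpha^\star/\alpha$ and $x\le y$, this means that $\psi_\theta(x,y)=-\log\rho(x)$. The right side of (16) is non-negative, so $\kappa\ge\alpha^\star/\alpha$.

For the reverse bound, define a path parametrically by
$$
F_1=yu^{\beta_1},\qquad F_0=(1-y)u^{\beta_0},\qquad s=F_1+F_0,\qquad0\le u\le1.
$$
Then
$$
f=\frac{dF_1}{ds}=\frac{\beta_1F_1}{\beta_1F_1+\beta_0F_0}=\mu(\bar f).
$$
Also $\bar f<y$ on $(0,1)$, and $\bar f(1)=y$. So $f\in\mathcal F_y$, and the right side of (16) vanishes. For this path, the inequality defining $\kappa$ is an equality at $\theta=\alpha^\star/\alpha$ and fails for every larger $\theta$. Hence $\kappa=\alpha^\star/\alpha$. ∎

## 7. Conclusion.

For policy gradient rules driven by empirical means, a Hardy inequality determines the achievable logarithmic regret. The Hellinger rule is Pareto optimal in this class, and for small gaps its regret is four times the Lai–Robbins bound. The loss arises because an unlucky early reward lowers every later average, so the update penalizes the arm for it many times. Block means use each reward during only one later block, and this removes the factor four.

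Finite-time versions of these results remain open. It would also be interesting to know whether the same loss occurs in the tabular reinforcement learning update proposed in [6], or in other actor–critic methods [8] whose critic is a running average.

## Appendix A. Proof of Theorem 4.

The rule satisfies (G1) and (G2) and is non-degenerate. By Proposition 3, it suffices to verify (11) for one $\theta>1$ and all small $\epsilon$. We use the notation of Section 4 and put $d=\mathrm{kl}(y',r)$.

For $x\le y'$ we have $-\log(1-\varphi(x,y'))=\mathrm{kl}(x,y')$ and $\varphi(x,y')\le y'<r<1$. Also $d\to\mathrm{kl}(y,r)>0$ as $\epsilon\to0$. So there is $\theta>1$ such that, for all small $\epsilon$, the first half of (11) holds and
$$
-\log\big(1-\theta\varphi_\epsilon(x)\big)\le\mathrm{kl}(x,y')+\frac d2\qquad\text{for all }x\le y'.\tag{18}
$$

Let $B_j$ be the mean of the $j$th block of arm 1. The estimate $m_k$ is given by $B_j$ for exactly $j+1$ values of $k$. The blocks are independent, so
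$$
\mathbb E\,\Pi=\prod_{j\ge1}\mathbb E\Big[\big(1-\theta\varphi_\epsilon(B_j)\big)^{-(j+1)}\Big].
$$
The variable $B_j$ takes $j+1$ values. For each value $x\le y'$, the Chernoff bound and (17), with $y'$ in place of $y$, give
$$
\mathbb P(B_j=x)\le e^{-j\,\mathrm{kl}(x,r)}\le e^{-j\,\mathrm{kl}(x,y')-jd}.
$$
By (18), the $j$th factor is therefore at most
$$
1+(j+1)\,e^{\mathrm{kl}(0,y')+d/2}\,e^{-jd/2}.
$$
The product converges, so (11) holds. Proposition 3 now gives the stated limit.

The comparison with $C_{\rm LR}$ follows from $1/(1-e^{-u})=1+1/(e^u-1)\le1+1/u$ for $u>0$. ∎
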